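# Branches at infinity of the extended tangency variety in nonsmooth robust optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The extended tangency variety of a robust optimization problem is unbounded whenever the feasible set is. We ask whether it must contain a *branch*, that is, an unbounded closed connected subset, as it does for semialgebraic data. For robust Lipschitz inequality constraints in $\mathbb R^n$, $n\ge2$, that are transversal to all large spheres, we prove that a branch exists for every objective if and only if the feasible set has an end with nonzero Euler characteristic. On ends of characteristic zero the variety can be totally disconnected, with a continuously differentiable objective if $n\ge3$. It can also have arbitrarily small components there when the objective is quadratic with affine convex uncertainty. In particular, an unconstrained problem in odd dimension always has a branch, whereas in every even dimension $n\ge4$ some $C^1$ function has a totally disconnected tangency variety.

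**Keywords** Robust optimization · Extended tangency variety · Euler characteristic · Continuation · Convex integration

## 1 Introduction

Tangency varieties describe how an optimization problem behaves at infinity. They are formed by the stationary points of the problem on concentric spheres. For polynomial data, the part of the variety outside a large ball consists of finitely many unbounded connected pieces. The limits of the objective along these pieces decide boundedness and coercivity and, together with the critical values, the existence of solutions; see Pham [19], and Durfee [8] for the planar curve of tangency.

In this paper we consider the robust problem

$$\min_{x\in\mathbb R^n}\Big\{\max_{\tau\in\mathcal T}f(x,\tau)\ \Big|\ h_i(x,u_i)\le0,\ \forall u_i\in\mathcal V_i,\ i=1,\dots,m\Big\},\tag{P}$$

where $n\ge2$, $m\ge0$, the uncertainty sets $\mathcal T,\mathcal V_i$ are nonempty and compact, and the data are locally Lipschitz in $x$. The feasible set is denoted by $S$ and is assumed nonempty.

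Following the nonsmooth approach of [15], Hung, Chuong and Anh [14] attached to (P) an extended tangency variety $\Lambda(\mathrm P)$. They proved that it carries the optimal value and that it is unbounded when $S$ is. Their argument selects a point on each sphere and gives no relation between the points on different spheres. This leaves a question: *for which feasible sets must $\Lambda(\mathrm P)$ contain a connected set going to infinity?*

The closest earlier results concern smooth unconstrained problems, where the variety is essentially the set of nonlinear eigenvectors of a gradient.

- In odd dimension, degree theory gives a continuum of eigenvectors [16, 17].
- In the plane, Böhme [3] found a smooth gradient with no continuum of eigenvectors issuing from the origin, and Toland [20] gave a related example without paths. The contrast between continua of critical values and of critical points is discussed in [1].
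- On manifolds of Euler characteristic zero, the wrinkling theorem of Eliashberg and Mishachev [9] produces smooth families of functions whose critical points form small circles.

The negative examples above still contain nontrivial continua. We know of no earlier totally disconnected example, and of no criterion for constrained robust problems.

We answer the question under one transversality condition on the constraints. It holds for convex constraints with a Slater point, and for polynomial constraints with semialgebraic uncertainty under the robust qualification at infinity of [14]. Every end of $S$ with nonzero Euler characteristic contains a branch (Theorem 3.1). This half adapts the classical continuation argument; see [7] for Euler characteristic methods on nonsmooth sets.

The main construction is a strong converse (Theorem 4.1). On the remaining ends, a suitable objective makes every component of $\Lambda(\mathrm P)$ a single point. The objective can be taken of class $C^1$ exactly when $n\ge3$, and the proof uses oscillations in the manner of convex integration [12]. Branches can also be destroyed by the uncertainty set alone, with an objective that is quadratic in $x$ and linear in $\tau$.

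Section 2 collects preliminaries. Section 3 proves the existence of branches, and Section 4 constructs varieties without them. Section 5 states the resulting characterization, makes it explicit for convex constraints, and gives conditions under which a branch contains a path to infinity. Section 6 concludes.

## 2 Preliminaries

We write $r=\|x\|$, and $B_n$ for the closed unit ball. The limiting and Clarke subdifferentials are $\partial$ and $\partial^C$. For a vector field $X$ we put $Xg:=\langle\nabla g,X\rangle$, and we call $X$ *spherical* if $\langle X(x),x\rangle=0$ everywhere. Constants depending only on $n$ are denoted by $c_n$.

Let
$$F(x):=\max_{\tau\in\mathcal T}f(x,\tau),\qquad H_i(x):=\max_{u_i\in\mathcal V_i}h_i(x,u_i),\qquad H:=\max_iH_i,$$
with $H\equiv-1$ if $m=0$. The sets of maximizing parameters are $\mathcal T(x)$ and $\mathcal V_i(x)$. Throughout, all data satisfy the standing assumptions of [14]:

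**(A)** Near each point, $f(\cdot,\tau)$ and $h_i(\cdot,u_i)$ are Lipschitz with constants independent of the parameters, and $f(x,\cdot)$, $h_i(x,\cdot)$ are upper semicontinuous.

**(B)** The maps $\partial_xf$ and $\partial_xh_i$ are closed at all $(x,\tau)$ with $\tau\in\mathcal T(x)$ and all $(x,u_i)$ with $u_i\in\mathcal V_i(x)$, respectively.

Any locally Lipschitz function without uncertainty satisfies both. Define
$$A_0(x):=\operatorname{co}\bigcup_{\tau\in\mathcal T(x)}\partial_xf(x,\tau),\qquad A_i(x):=\operatorname{co}\bigcup_{u_i\in\mathcal V_i(x)}\partial_xh_i(x,u_i),$$
and, for $x\in S$,
$$A(x):=\operatorname{co}\bigcup_{i\ge1:\,H_i(x)=0}A_i(x),\qquad G(x):=\operatorname{co}\big(A_0(x)\cup A(x)\big).$$
After normalizing the multipliers, the extended tangency variety of [14, Definition 3.1] reads
$$\Lambda(\mathrm P)=\{x\in S\mid x=0\ \text{ or }\ G(x)\cap\mathbb Rx\ne\emptyset\}.$$
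Replacing $x=0$ by $x=a$ and $\mathbb Rx$ by $\mathbb R(x-a)$ gives the variety $\Lambda^a(\mathrm P)$ with center $a$. As in [14], $T(\mathrm P)$ is the set of finite limits of $F(x_k)$ with $x_k\in\Lambda(\mathrm P)$ and $\|x_k\|\to\infty$.

The model in [14] also has a geometric constraint $x\in\Omega$. We take $\Omega=\mathbb R^n$.

**Lemma 2.1** *The maps $A_i$, $A$ and $G$ are locally bounded, with closed graphs and compact convex values. If $H(x)=0$, then $\partial^CH(x)\subset A(x)$.*

**Proof** If $x_k\to x$ and $\mathcal T(x_k)\ni\tau_k\to\tau$, then (A) gives $f(x,\tau)\ge\limsup f(x,\tau_k)=F(x)$, so $\tau\in\mathcal T(x)$. The same holds for the constraints. The first assertion now follows from (A), (B) and Carathéodory's theorem. The second follows from the inclusion $\partial H_i(x)\subset A_i(x)$ (see [5] and the proof of [14, Theorem 3.1]) and the maximum rule [6, Proposition 2.3.12]. ∎

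Thus $\Lambda(\mathrm P)$ is closed. By separation, for $x\in S\setminus\{0\}$,
$$x\notin\Lambda(\mathrm P)\iff\text{some }v\perp x\text{ satisfies }\langle\xi,v\rangle>0\text{ for all }\xi\in G(x).\tag{2.1}$$

We also use the following classical facts; see [21] for (i) and [13, Chapter 5] for (ii).

**Lemma 2.2**

(i) *In a locally compact metric space, every compact component has a compact open neighborhood.*

(ii) (Poincaré–Hopf, Hopf) *Let $L$ be a compact connected oriented smooth manifold, possibly with boundary. The indices of a vector field with isolated zeros that points outward along $\partial L$ sum to $\chi(L)$. If $\chi(L)=0$, there is such a field without zeros.*

(iii) (Ehresmann) *A proper smooth map from a manifold $M$ to an open interval that is a submersion on $M$ and on $\partial M$ is a trivial smooth fibration.*

## 3 Existence of branches

In this section we define the ends of the feasible set and show that those with nonzero Euler characteristic contain branches.

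**Definition 3.1** A *branch* is an unbounded closed connected subset of $\Lambda(\mathrm P)$. The constraints are *transversal at infinity* if

**(C)** the set $\Lambda_0:=\{x\in S\setminus\{0\}\mid A(x)\cap\mathbb Rx\neq\emptyset\}$ is bounded.

Condition (C) does not involve the objective. Recall that the qualification $(RQ)_\infty$ of [14] requires $0\notin\operatorname{co}\bigcup_{i\ge1}A_i(x)$ for all $x\in S$ of large norm.

**Proposition 3.1** *Condition (C) holds in each of the following cases:*

(i) *$m=0$;*

(ii) *all $h_i(\cdot,u_i)$ are convex, and $H(\hat x)<0$ for some $\hat x$;*

(iii) *the $h_i$ are polynomials, the $\mathcal V_i$ are semialgebraic, and $(RQ)_\infty$ holds.*

**Proof** In case (i), $\Lambda_0=\emptyset$.

In case (ii), let $\lambda x\in A(x)$. Then $\lambda\langle x,y-x\rangle\le H(y)$ for all $y$. If $\lambda\le0$, the choice $y=\hat x$ gives $\|x\|<\|\hat x\|$. If $\lambda>0$, then $\langle x,d\rangle\le0$ for every recession direction $d$ of $S$. Along an unbounded sequence of such points, $x/\|x\|$ would accumulate at a unit recession direction $d$ with $\langle d,d\rangle\le0$, which is impossible.

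In case (iii), $\Lambda_0$ is semialgebraic. If it is unbounded, it contains a $C^1$ curve $x(t)$ with $\|x(t)\|=t$ for large $t$; see [2]. Whenever $h_i(x(t),u_i)=0$ with $u_i\in\mathcal V_i$, the function $s\mapsto h_i(x(s),u_i)$ has a maximum at $t$. Hence $A(x(t))\perp x'(t)$. Since $\langle x(t),x'(t)\rangle=t\neq0$, the multiple of $x(t)$ lying in $A(x(t))$ is zero. This contradicts $(RQ)_\infty$. ∎

From now on we assume (C). We fix $R_0\ge0$ with $\Lambda_0\subset R_0B_n$ and put $O:=\{r>R_0\}$. A smooth spherical field $Y$ on $O$ is called *outward* if $\langle\xi,Y(x)\rangle>0$ for all $x\in S\cap O$ and $\xi\in A(x)$.

**Lemma 3.1** *Let $Z\subset S\cap O$ be compact, possibly empty, and disjoint from $\Lambda(\mathrm P)$. Then there is an outward field with no zero on $Z$.*

**Proof** For $p\in Z$, take $v_p$ from (2.1). For $p\in(S\cap O)\setminus Z$ with $H(p)=0$, use (C) to find $v_p\perp p$ having positive product with every element of $A(p)$. For all other $p\in O$, put $v_p=0$.

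Extend $v_p$ to a spherical field by projecting it onto $x^\perp$. By Lemma 2.1, the strict inequalities persist at the points of $S$ in a neighborhood of $p$. Choose this neighborhood disjoint from $Z$ if $p\notin Z$, and disjoint from $\{H=0\}$ if $H(p)\ne0$. A subordinate partition of unity gives the required field. ∎

The next lemma replaces $S$ by a smooth manifold adapted to a given field.

**Lemma 3.2** *For every outward field $Y$ there is $\psi\in C^\infty(O)$ such that $M:=\{\psi\le-1\}$ has the following properties.*

(i) *$M\subset\{H<0\}$, and $Y\psi>0$ on $S\cap\{\psi\ge-1\}$. In particular, $M$ is a smooth manifold with boundary, and $Y$ points outward along $\partial M$.*

(ii) *There is a deformation retraction of $S\cap O$ onto $M$ that preserves $r$.*

(iii) *The map $r:M\to(R_0,\infty)$ is a trivial smooth fibration with compact fiber.*

**Proof** The function $D(x):=\min\{\langle\xi,Y(x)\rangle\mid\xi\in\partial^CH(x)\}$ is lower semicontinuous on $O$. By Lemma 2.1 it is positive where $H=0$. By compactness of spherical shells, there is a smooth positive function $\delta(r)$ such that $D>0$ on
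$$V:=\{x\in O\mid-2\delta(r)\le H(x)\le0\}.$$

Put $\varphi:=H/\delta(r)$. Since $Yr=0$, we have $Y\varphi\ge D/\delta$ almost everywhere. Mollify $\varphi$ on each member of a locally finite cover of $O$ by compact shells, and glue with a partition of unity depending only on $r$. The field $Y$ annihilates this partition. Hence sufficiently fine mollifications give a smooth $\psi$ with $|\psi-\varphi|<1/2$ on $O$ and $Y\psi>0$ on $V$. Then $M\subset\{H<0\}$ and $S\cap\{\psi\ge-1\}\subset V$, which proves (i).

Both $H$ and $\psi$ decrease along the flow of $-Y$ in $V$. On each sphere, the rate of decrease of $\psi$ in $V$ is bounded away from zero. A trajectory starting in $(S\cap O)\setminus M$ therefore stays in $S$ and reaches $\partial M$ in finite time. The hitting time is continuous by transversality, and (ii) follows.

Finally, $\nabla\psi$ is not parallel to $x$ on $\partial M$, because $Y\psi>0$ there. Lemma 2.2(iii) gives (iii). ∎

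**Definition 3.2** The *ends* of $S$ are the components of $S\cap O$.

By Lemmas 3.1 and 3.2 there are finitely many ends. For every end $E$ and every $R>R_0$, the inclusions of $E\cap\{r=R\}$ and of $E\cap\{r>R\}$ into $E$ are homotopy equivalences. The Euler characteristic $\chi(E)$ is therefore finite and does not depend on the choice of $R_0$.

**Theorem 3.1** *Let (A), (B) and (C) hold, let $E$ be an end with $\chi(E)\neq0$, and let $R>R_0$. Then the boundary of every bounded open set $U\supset RB_n$ meets $\Lambda(\mathrm P)\cap E$. Moreover, $E\cap\{r\ge R\}$ contains a branch that meets the sphere $\{r=R\}$.*

**Proof** Suppose that $Z:=\partial U\cap E$ misses $\Lambda(\mathrm P)$. Take $Y$ from Lemma 3.1 and then $M$ from Lemma 3.2. Put $L:=M\cap E\cap\{r=R\}$.

The field $Y$ is a section of the oriented bundle with fibers $x^\perp$, of rank $n-1$. Add to $Y$ the projection of a small constant vector. By Sard's theorem, we can arrange that the new section and its restriction to $\{r=R\}$ are transverse to the zero section. It still has no zero on $Z$, and it still points outward along $\partial M\cap\overline U\cap\{r\ge R\}$.

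Its zeros in $M\cap E\cap U\cap\{r\ge R\}$ thus form a compact oriented one-dimensional manifold. The boundary of this manifold consists of the zeros on $L$, and the boundary signs are their indices, up to a common sign. The indices therefore sum to zero. By Lemma 2.2(ii) they sum to $\chi(L)=\chi(E)$, a contradiction.

Now let $K:=\Lambda(\mathrm P)\cap E\cap\{r\ge R\}$, a closed set. Suppose that every component of $K$ meeting $\{r=R\}$ is bounded. By Lemma 2.2(i) and compactness, $K\cap\{r=R\}$ lies in a compact relatively open subset $K_0$ of $K$. A sufficiently small open neighborhood $U$ of $K_0\cup RB_n$ then satisfies $\partial U\cap K=\emptyset$, contrary to the first assertion. ∎

Applied to sublevel sets, the theorem gives branches along which the optimal value is approached.

**Corollary 3.1** *Let (A), (B) and (C) hold, with $\alpha^*:=\inf(\mathrm P)>-\infty$. Let $y>\alpha^*$ satisfy $T(\mathrm P)\cap(\alpha^*,y]=\emptyset$. Then the constraints defining $S_y:=S\cap\{F\le y\}$ satisfy (C). Every end of $S_y$ with nonzero Euler characteristic contains a branch of $\Lambda(\mathrm P)$ on which $F(x)\to\alpha^*$ as $\|x\|\to\infty$.*

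**Proof** Add the robust constraint $f(x,\tau)-y\le0$. The new set $\Lambda_0$ is contained in the union of the old one and $\Lambda(\mathrm P)\cap\{F=y\}$. The latter is bounded because $y\notin T(\mathrm P)$. The new tangency variety is $\Lambda(\mathrm P)\cap S_y$, so Theorem 3.1 gives a branch. Every cluster value of $F$ at infinity along it belongs to $T(\mathrm P)\cap[\alpha^*,y]$, and hence equals $\alpha^*$. ∎

*Example 3.1* Let $n=2$ and $m=0$. Suppose that $\alpha^*$ is finite, unattained and isolated in $T(\mathrm P)$, and that $\limsup_{\|x\|\to\infty}F(x)>\alpha^*$. For $y$ slightly above $\alpha^*$, the set $S_y$ is unbounded and omits points of arbitrarily large circles. Each of its ends is therefore homotopy equivalent to an arc. By Corollary 3.1, the optimal value is approached along a branch.

## 4 Tangency varieties without branches

This section treats ends of Euler characteristic zero. Such an end carries a nowhere vanishing spherical field $X$, and the tangency points of a function $g$ lie in $\{Xg\le0\}$. We cut this set into small pieces, at a $C^1$ cost proportional to $\max(-Xg)$. We then modify both $g$ and $X$ so that the next cut is cheaper.

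For a cube $Q$, let $2Q$ be the concentric cube of twice the size.

**Lemma 4.1** *Let $X$ be a continuous unit vector field near $p$. For all small $\rho>0$, locally uniformly in $p$, there are orthonormal coordinates $z_1,\dots,z_n$ centered at $p$ such that the cube $Q:=\{\max_i|z_i|\le\rho\}$ has the following properties for every $\varepsilon>0$.*

(i) *There is a smooth $u$ supported in $2Q$ such that $|u|\le\varepsilon$, $\|\nabla u\|\le c_n$ and $Xu\ge-\varepsilon$ everywhere, and $Xu\ge1$ on $\partial Q$.*

(ii) *There are an open dense set $J\subset\mathbb R$ and a Lipschitz $u$ supported in $2Q$ such that $\langle\xi,X(x)\rangle\ge-\varepsilon$ for all $x$ and $\xi\in\partial^Cu(x)$. Moreover, $\langle\xi,X(x)\rangle\ge1$ if $x\in Q$ and some $z_i(x)$ belongs to $J$.*

**Proof** Choose the coordinates so that $Xz_i(p)=n^{-1/2}$ for all $i$. Take $\rho$ so small that $Xz_i\ge1/(2\sqrt n)$ on $2Q$. Let $0\le\zeta\le1$ be smooth, supported in $2Q$ and equal to $1$ near $Q$. For an integrable $s:\mathbb R\to[0,1]$, put
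$$u:=2\sqrt n\,\zeta\sum_{i=1}^n\int_{-\infty}^{z_i}s(t)\,dt.$$
Almost everywhere,
$$\nabla u=2\sqrt n\,\zeta\sum_is(z_i)\nabla z_i+e,$$
where $e$ vanishes near $Q$. Both $u$ and $e$ tend uniformly to zero as $\int s\to0$, and $Xu\ge\zeta\sum_is(z_i)-\|e\|$.

For (i), take $s$ smooth with $s(\pm\rho)=1$ and small integral. For (ii), take the indicator of an open dense set $J$ of small measure. Inequalities for $Xu$ that hold almost everywhere near a point pass to all Clarke subgradients at that point. ∎

**Lemma 4.2** *Let $W\subset O$ be open, let $X$ be a continuous unit field on $W$, and let $g\in C^\infty(W)$. Suppose that $B:=\{x\in W\mid Xg\le0\}$ is closed in $O$, and let $\delta>0$.*

(i) *There are $w\in C^\infty(O)$ supported in $W$ and an open set $W'\supset\{X(g+w)\le0\}$ whose components have diameter less than $\delta$. Each component lies in a member of a family of compact cubes in $W$ that is locally finite in $O$.*

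(ii) *If $B$ is compact and $Xg>-\eta$ on $W$, where $\eta>0$, one can also require that $w$ has compact support, $\|w\|_{C^1}\le c_n\eta$ and $X(g+w)>-\eta$.*

(iii) *There is a locally Lipschitz $w$ on $O$, supported in $W$, such that every point of*
$$\{x\in W\mid\langle\xi,X(x)\rangle\le0\text{ for some }\xi\in\partial^C(g+w)(x)\}$$
*has arbitrarily small neighborhoods whose boundaries miss this set.*

**Proof** Cover $B$ by the interiors of cubes $Q_j$ from Lemma 4.1, of diameter less than $\delta$. Choose them so that the cubes $2Q_j$ lie in $W$ and form a locally finite family in $O$. Take $m_j>0$ with $Xg+m_j>0$ on $Q_j$.

By compactness and local finiteness, there are $\varepsilon_j>0$ such that the function $\sum_lm_l\varepsilon_l\mathbf 1_{2Q_l}$ is smaller than $Xg+m_j$ on every $Q_j$, and smaller than $Xg$ on $W\setminus\bigcup_j\operatorname{int}Q_j$. Put $w:=\sum_jm_ju_j$, where $u_j$ is given by Lemma 4.1 with $\varepsilon=\varepsilon_j$.

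With the smooth functions $u_j$, we have $X(g+w)>0$ outside
$$W':=\bigcup_j\operatorname{int}Q_j\setminus\bigcup_j\partial Q_j.$$
Each component of $W'$ lies in one cube. This proves (i).

For (ii), use a common $\rho$, take a maximal $\rho$-separated subset of $B$ as the set of centers, and put $m_j=\eta$. There are finitely many cubes, and each point belongs to at most $c_n$ of the $2Q_j$. The assertions follow when the $\varepsilon_j$ are small.

For (iii), use the Lipschitz functions $u_j$. The set in question lies in $\bigcup_j\operatorname{int}Q_j$. Within $Q_j$ it misses the hyperplanes $\{z_i=t\}$ for a dense set of $t$, and these hyperplanes bound arbitrarily small boxes around each interior point. ∎

The next lemma is the only place where $n\ge3$ is needed. It concentrates the spherical gradient on small, pairwise disjoint sets and turns the field toward the gradient on each of them.

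**Lemma 4.3** *Let $n\ge3$, let $W\subset O$ be open, let $X$ be a continuous unit spherical field on $W$, and let $g\in C^\infty(W)$. Suppose that $\{Xg\le0\}$ is compact and $Xg>-\eta$ on $W$, where $\eta>0$. For every $\eta'>0$ there are $w\in C_c^\infty(W)$ and a continuous unit spherical field $X'$, equal to $X$ outside a compact subset of $W$, such that*
$$\|w\|_{C^1}\le c_n\eta\qquad\text{and}\qquad X'(g+w)>-\eta'\ \text{ on }W.$$

**Proof** Fix $0<\varepsilon<\min\{\eta,\eta'/4\}$. Let $v(x)$ be the projection of $\nabla g(x)$ onto $x^\perp$.

*Step 1: reduction to a set where $v$ is small.* Take a continuous compactly supported $\zeta:W\to[0,1]$ equal to $1$ on $\{Xg\le0\}$. Since $\langle\zeta v+\eta X,X\rangle>0$, we may define
$$Y:=\frac{\zeta v+\eta X}{\|\zeta v+\eta X\|}.$$
The sign of $Yg$ is that of $\zeta\|v\|^2+\eta Xg$, which is positive wherever $Xg>0$ or $\|v\|>\eta$. Hence $K:=\{Yg\le-\varepsilon\}$ is compact, and $\varepsilon\le\|v\|\le\eta$ on $K$. If $K$ is empty, take $w=0$ and $X'=Y$.

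*Step 2: oscillations.* Put $\theta:=3^{-n}/4$. Fix a smooth $1$-periodic function $\sigma\ge0$ of mean $1$, supported in $[0,\theta]+\mathbb Z$. Let $\Phi$ be a periodic primitive of $\sigma-1$.

For $h>0$, let $\beta_k(x)=\beta(x/h-k)$, $k\in\mathbb Z^n$, be a smooth partition of unity with $\operatorname{supp}\beta_k$ contained in the open cube $C_k:=\{\|x-hk\|_\infty<h\}$. Let $I$ be the finite set of $k$ for which $\operatorname{supp}\beta_k$ meets $K$. For small $h$, the cubes $C_k$, $k\in I$, lie in a fixed compact subset of $W$ on which $\varepsilon/2\le\|v\|\le2\eta$.

For $k\in I$, put $v_k:=v(hk)$ and $\nu_k:=v_k/\|v_k\|$. Define
$$\varphi_k(x):=\frac Nh\langle\nu_k,x-hk\rangle+t_k,\qquad w:=\frac hN\sum_{k\in I}\|v_k\|\,\beta_k\,\Phi(\varphi_k),$$
with $N\ge1$ and $t_k\in\mathbb R/\mathbb Z$ to be chosen.

The terms of $\nabla w$ containing $\nabla\beta_k$ have total norm at most $c_n\eta/N$. Fix $N$ so that this is at most $\varepsilon/2$. From now on, $o(1)$ refers to $h\to0$ and is uniform in $x$, $k$ and the $t_k$. Since $v_k=v(x)+o(1)$ on $C_k$, for small $h$ we obtain
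$$\nabla w=(a-1)v+e,\qquad a:=1-\sum_{k\in I}\beta_k+\sum_{k\in I}\beta_k\sigma(\varphi_k)\ge0,\qquad\|e\|\le\varepsilon.\tag{4.1}$$
In particular, $\|w\|_{C^1}\le c_n\eta$.

*Step 3: choice of the phases.* We choose the $t_k$ one at a time so that the compact sets
$$P_k:=\{x\in\operatorname{supp}\beta_k\mid\varphi_k(x)\in[0,\theta]+\mathbb Z\}$$
are pairwise disjoint.

The cube $C_k$ meets fewer than $3^n$ other cubes $C_l$. On $C_k\cap C_l$, the oscillation of $\varphi_k-\varphi_l$ is at most $2\sqrt nN\|\nu_k-\nu_l\|=o(1)$, hence at most $\theta$ for small $h$. If $P_k$ meets $P_l$, the value of $\varphi_k-\varphi_l$ at any fixed point of $C_k\cap C_l$ must therefore lie in $[-2\theta,2\theta]+\mathbb Z$. So each previously treated neighbor excludes a set of values $t_k$ of measure at most $4\theta=3^{-n}$, and an admissible $t_k$ remains.

*Step 4: turning the field.* The vectors $Y(hk)$ and $\nu_k$ lie in the unit sphere of $(hk)^\perp$, which is connected because $n\ge3$. Let $\gamma_k(t)$, $t\in[0,1]$, be a shortest arc in this sphere from $Y(hk)$ to $\nu_k$. Then $\langle v_k,\gamma_k(t)\rangle$ is nondecreasing in $t$.

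Take continuous functions $0\le\zeta_k\le1$ with pairwise disjoint compact supports in the respective cubes $C_k$, and with $\zeta_k=1$ on $P_k$. On $\operatorname{supp}\zeta_k$, let $X'(x)$ be the normalized projection onto $x^\perp$ of
$$Y(x)-Y(hk)+\gamma_k(\zeta_k(x)).$$
Elsewhere put $X'=Y$. For small $h$ this is a continuous unit spherical field, and $X'=\gamma_k(\zeta_k)+o(1)$ on $\operatorname{supp}\zeta_k$. Consequently, for small $h$,
$$\langle v,X'\rangle\ge Yg-\varepsilon\ \text{ on }W,\qquad\langle v,X'\rangle>0\ \text{ on }\bigcup_kP_k.$$

By (4.1), $X'(g+w)\ge a\langle v,X'\rangle-\varepsilon$. On $\bigcup_kP_k$ this is at least $-\varepsilon$. At any other point, $a=1-\sum_{k\in I}\beta_k\in[0,1]$. If that point lies in $K$, then $a=0$, and otherwise $Yg>-\varepsilon$. In all cases $X'(g+w)\ge-3\varepsilon>-\eta'$. ∎

We can now prove the main result of the section.

**Theorem 4.1** *Let the constraints satisfy (A), (B) and (C), and suppose that the union $E_0$ of the ends of Euler characteristic zero is nonempty.*

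(i) *There is an objective without uncertainty, of class $C^1$ if $n\ge3$ and locally Lipschitz if $n=2$, such that every point of $\Lambda(\mathrm P)\cap E_0$ is a component of $\Lambda(\mathrm P)$.*

(ii) *For every $\delta>0$ there is a compact convex set $\mathcal T\subset\mathbb R^{n+2}$ such that, for*
$$f(x,\tau):=\tau_0+\sum_{i=1}^n\tau_ix_i+\tau_{n+1}\|x\|^2,\tag{4.2}$$
*every component of $\Lambda(\mathrm P)$ meeting $E_0$ has diameter less than $\delta$.*

*In both cases one can have $F>0$ and $F(x)\to0$ as $\|x\|\to\infty$, so that $\inf(\mathrm P)=0$ is not attained.*

**Proof** *Step 1: a field without zeros.* Take an outward field $Y$, and take $\psi$ and $M$ from Lemma 3.2. By Lemmas 2.2(ii) and 3.2(iii), there is a nowhere vanishing spherical field $X_0$ on $M\cap E_0$ with $X_0\psi>0$ on its boundary. Interpolate between $X_0$ and $Y$ in a neighborhood of this boundary where both $X_0\psi$ and $Y\psi$ are positive. Continue by $Y$ on $E_0\setminus M$, and normalize.

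This gives a continuous unit spherical field $X$ on $E_0$. On $E_0\setminus\operatorname{int}M$ we have $X=Y/\|Y\|$ and $X\psi>0$. Lemma 4.2 therefore applies to $\psi$ on the open set $W:=E_0\cap\{H<0\}$.

All functions $g$ constructed below agree with $\psi$ near $E_0\setminus W$. By (2.1), the problem with objective $g$ has no tangency point in $E_0\setminus W$. A point $x\in W$ is not a tangency point if some vector orthogonal to $x$ has positive product with all of $\partial^Cg(x)$.

*Step 2: small components.* Lemma 4.2(i) gives a smooth $g=\psi+w$ on $O$ whose tangency points in $E_0$ lie in $\{Xg\le0\}\subset W'$. Each of them thus has an open neighborhood of diameter less than $\delta$ whose boundary contains no tangency point. This function will serve for (ii).

Lemma 4.2(iii) gives a locally Lipschitz function for which these neighborhoods are arbitrarily small. It will serve for (i) when $n=2$.

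*Step 3: the iteration.* Let $n\ge3$, and start from the smooth $g$ of Step 2. Let $W_1$ be a component of $W'$ that meets $\{Xg\le0\}$. The intersection is compact, so $Xg>-\eta/2$ on $W_1$ for some $\eta>0$. Put $g_1=g$ and $X_1=X$.

Suppose that $g_j$ is smooth and that $X_j$ is a continuous unit spherical field on an open set $W_j$, with
$$X_jg_j>-2^{-j}\eta\ \text{ on }W_j,\qquad\{x\in W_j\mid X_jg_j\le0\}\ \text{ compact}.\tag{4.3}$$
Apply Lemma 4.3 with $\eta'=2^{-j-1}\eta$, and then Lemma 4.2(ii) with $\delta=1/j$. We obtain $g_{j+1}$, $X_{j+1}$ and an open set $W_{j+1}\subset W_j$ satisfying (4.3) with index $j+1$. Moreover:

- $g_{j+1}-g_j\in C_c^\infty(W_j)$ and $\|g_{j+1}-g_j\|_{C^1}\le c_n2^{-j}\eta$;
- $X_{j+1}g_{j+1}>0$ on $W_j\setminus W_{j+1}$;
- the components of $W_{j+1}$ have diameter less than $1/j$.

The corrections are summable in $C^1(\mathbb R^n)$, so $g_j$ converges to a $C^1$ function $g_\infty$. Near a point of $W_j\setminus W_{j+1}$ each later correction vanishes. Hence $\nabla g_\infty=\nabla g_{j+1}$ at that point, and it is not a tangency point.

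All tangency points of $g_\infty$ in $\overline{W_1}$ therefore lie in $\bigcap_jW_j$. The components of the sets $W_j$ give each of them arbitrarily small neighborhoods whose boundaries contain no tangency point.

By compactness, each cube of Lemma 4.2(i) contains only finitely many components $W_1$ meeting $\{Xg\le0\}$. These components thus form a locally finite family in $O$. Treating all of them gives a $C^1$ function on $O$, which will serve for (i).

*Step 4: extension to $\mathbb R^n$.* Let $g$ be any of the functions obtained, and write $\langle x\rangle:=(1+\|x\|^2)^{1/2}$. Let $\{\rho_j\}$ be a locally finite smooth partition of unity on $(R_0,\infty)$ with compact supports. Put
$$F(x):=\langle x\rangle^{-1}+\sum_j\epsilon_j\,\rho_j(r)\,g(x),$$
each summand being extended by zero. Choose $\epsilon_j>0$ decreasing fast enough. Then $F$ is Lipschitz, $C^1$ or $C^2$ according as $g$ is locally Lipschitz, $C^1$ or smooth, and $\frac12\le\langle x\rangle F(x)\le\frac32$. In the smooth case we can also ensure that, for some $\kappa$,
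$$\|\nabla^kF(x)\|\le\kappa\langle x\rangle^{-k},\qquad k=0,1,2.\tag{4.4}$$

On $O$ we have only multiplied $g$ by a positive smooth radial function and added another smooth radial function. By (2.1), this does not change the tangency points in $O$. This proves (i).

*Step 5: quadratic representation.* Let $F$ come from the smooth function of Step 2. For $x,y\in\mathbb R^n$, put $s:=\|x-y\|/\langle y\rangle$. We claim that
$$F(x)\ge q_y(x):=F(y)+\langle\nabla F(y),x-y\rangle-10\kappa s^2.$$
If $s\le1/2$, then $\langle z\rangle\ge\langle y\rangle/2$ on the segment $[x,y]$, and the Taylor remainder is at least $-2\kappa s^2$. If $s\ge1/2$, then (4.4) shows that the remainder is at least $-\kappa(2+s)\ge-10\kappa s^2$.

Each $q_y$ has the form (4.2), and by (4.4) its coefficients are bounded independently of $y$. Let $\mathcal T$ be the closed convex hull of these coefficient vectors. Since $q_y(y)=F(y)$, we have $\max_{\tau\in\mathcal T}f(\cdot,\tau)=F$. If $\tau\in\mathcal T(x)$, then $F-f(\cdot,\tau)$ has a minimum at $x$, so $A_0(x)=\{\nabla F(x)\}$. The robust problem therefore has the same tangency variety as $F$, which proves (ii). ∎

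**Remark 4.1** The restriction $n\ge3$ for $C^1$ objectives is necessary. In the plane, an end of characteristic zero is the whole of $O$, and $\Lambda(\mathrm P)\cap O$ is the zero set of the angular derivative of $F$. A closed totally disconnected set cannot separate a connected surface. If the zero set were totally disconnected, the angular derivative would therefore never change sign. Its integral over every circle centered at the origin is zero, so it would vanish identically, a contradiction.

For polynomial data with semialgebraic uncertainty sets and unbounded $S$, the variety is semialgebraic and unbounded, so it has a branch. The next example shows that a convergent sequence of scalar scenarios can remove all branches, for every center at once.

*Example 4.1* Let $n=2$, $m=0$, and
$$p(x):=x_2\big(\|x\|^2-x_1-1\big)+\|x\|^2\big(7-\|x\|^2\big).$$
The circle $Z:=\{\|x\|^2-2x_1=1\}$ surrounds the origin. For $X(x):=(-x_2,x_1)$ we have
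$$Xp=x_1\big(\|x\|^2-x_1-1\big)+x_2^2=\|x\|^2>0\quad\text{on }Z.$$
Also $p\ge\|x\|^2(13/2-\|x\|^2)>0$ on $Z$, while $p(0)=0$ and $p\to-\infty$ at infinity. For small $q\in(0,1)$ it follows that $p(x)>p(q^jx)$ for all $x\in Z$ and all integers $j\neq0$.

Put $f(x,\tau):=p(\tau x)$ and $\mathcal T:=\{0,1,q,q^2,\dots\}$. At $q^{-k}x$ with $x\in Z$, the only active scenario is $q^k$. For a fixed center $a$ and large $k$,
$$\langle\nabla p(x),X(x-q^ka)\rangle=\|x\|^2-q^k\langle\nabla p(x),X(a)\rangle>0\qquad(x\in Z).$$
Thus $\Lambda^a(\mathrm P)$ misses the circles $q^{-k}Z$ for all large $k$, and all its components are bounded.

## 5 Characterizations and paths to infinity

Combining the two preceding sections answers the question of the introduction.

**Theorem 5.1** *Let the constraints satisfy (A), (B) and (C). The following statements are equivalent:*

(i) *$\Lambda(\mathrm P)$ has a branch for every objective satisfying (A) and (B).*

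(ii) *$\Lambda(\mathrm P)$ has a branch for the objective (4.2) and every nonempty compact convex set $\mathcal T\subset\mathbb R^{n+2}$.*

(iii) *$S$ has an end with nonzero Euler characteristic.*

**Proof** The implication (i) ⇒ (ii) is clear, and (iii) ⇒ (i) is Theorem 3.1. If (iii) fails, then either $S$ is bounded or $E_0=S\cap O\ne\emptyset$. In the first case there is no branch at all. In the second, every branch would meet $E_0$, so Theorem 4.1(ii) shows that (ii) fails. ∎

**Corollary 5.1** *Let $m=0$. If $n$ is odd, the component of the origin in $\Lambda(\mathrm P)$ is unbounded for every objective satisfying (A) and (B). If $n$ is even, there is an objective, of class $C^1$ when $n\ge4$, for which the whole of $\Lambda(\mathrm P)$ is totally disconnected.*

**Proof** Take $R_0=0$. The only end is $\mathbb R^n\setminus\{0\}$, with Euler characteristic $1-(-1)^n$. For even $n$, apply Theorem 4.1(i). For odd $n$, suppose that the component of the origin is bounded. Lemma 2.2(i) gives a bounded open neighborhood of the origin whose boundary misses $\Lambda(\mathrm P)$. This contradicts Theorem 3.1 with small $R$. ∎

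**Corollary 5.2** *Let the constraints be convex and have a Slater point, as in Proposition 3.1(ii). Then $\Lambda(\mathrm P)$ has a branch for every objective if and only if the recession cone of $S$ is not a linear subspace of even dimension.*

**Proof** Let $K$ be the recession cone and $L_R:=S\cap\{r=R\}$. Suppose first that $K$ is a subspace of dimension $\ell$. If $\ell=0$, then $S$ is bounded. Otherwise $S=K+C$ with $C\subset K^\perp$ compact and convex. For large $R$, the set $L_R$ is homeomorphic to $C\times\mathbb S^{\ell-1}$. It has a component of nonzero Euler characteristic exactly when $\ell$ is odd.

Suppose next that $d\in K$ and $-d\notin K$. For large $R$, no ray $x+\mathbb R_+d$ with $x\in L_R$ meets $R_0B_n$. Indeed, if $x_j\in S$, $\|x_j\|\to\infty$, $t_j\ge0$ and $x_j+t_jd$ is bounded, then $x_j/t_j\to-d$, so $-d\in K$.

We can therefore translate $L_R$ far along $d$ and then contract it linearly to one of its points, staying in $S\cap O$. The homotopy equivalence $L_R\hookrightarrow S\cap O$ is thus null-homotopic. Hence $S$ has a single end, which is contractible. Theorem 5.1 completes the proof. ∎

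A connected set need not contain a path. Our last theorem gives a path after a generic shift of the center. It is in the spirit of the probability-one homotopies of [4] and uses Minty's parametrization [18]. Call the data *weakly convex* if, on every ball, there is $\kappa$ such that all functions $f(\cdot,\tau)+\kappa\|\cdot\|^2$ and $h_i(\cdot,u_i)+\kappa\|\cdot\|^2$ are convex. Jointly $C^2$ data have this property for arbitrary compact uncertainty sets.

**Theorem 5.2** *Let the data satisfy (A) and (B) and be weakly convex, with constraints as in Proposition 3.1. Suppose that $S$ has an end with nonzero Euler characteristic and that the set $\Sigma:=\{x\in S\mid0\in G(x)\}$ of Fritz John points is bounded. Then for almost every $a\in\mathbb R^n$ there is a Lipschitz path $\gamma:[0,\infty)\to\Lambda^a(\mathrm P)$ with $\|\gamma(t)\|\to\infty$.*

**Proof** We first show that $\Lambda^a(\mathrm P)$ has locally finite length away from $\Sigma\cup\{a\}$, for almost every $a$. For $k\in\mathbb N$, let $\Gamma_k$ be the set of triples $(x,\mu_0,w)$ such that
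$$x\in S\cap kB_n,\qquad w\in\sum_{i=0}^m\mu_iA_i(x)$$
for some $\mu_0,\dots,\mu_m\in[0,k]$ with $\mu_iH_i(x)=0$ for $i\ge1$. For two such triples, weak convexity and feasibility give
$$\langle w,x'-x\rangle\le\mu_0\big(F(x')-F(x)\big)+c\|x-x'\|^2,$$
where $c$ depends only on $k$ and the data.

Add the symmetric inequality and put $y:=w+(2c+1)x$. If $L$ is a Lipschitz constant of $F$ on $kB_n$, we obtain
$$\|x-x'\|\le\|y-y'\|+L|\mu_0-\mu_0'|.$$
So $\Gamma_k$ is a Lipschitz image of a bounded subset of $\mathbb R^{n+1}$, and $\mathcal H^{n+1}(\Gamma_k)<\infty$.

For a Lipschitz map $\pi$ into $\mathbb R^n$, Eilenberg's inequality [11, 2.10.25] bounds the upper integral of $a\mapsto\mathcal H^1(\Gamma_k\cap\pi^{-1}(a))$ by a multiple of $\mathcal H^{n+1}(\Gamma_k)$. Apply it to $\pi_\pm(x,\mu_0,w):=x\pm w$. For almost every $a$, all the sets $\Gamma_k\cap\pi_\pm^{-1}(a)$ have finite length. Fix such an $a$.

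On a compact subset of $\Lambda^a(\mathrm P)\setminus(\Sigma\cup\{a\})$, the elements of $G(x)$ are bounded away from zero. Hence $x-a=\pm s\xi$ with $\xi\in G(x)$ and $s\ge0$ bounded. The compact set therefore lies in the projections of two of the above fibers, and it has finite length.

The hypotheses of Proposition 3.1 are invariant under translation, so (C) holds for the center $a$. The families $S\cap\{\|x\|>R\}$ and $S\cap\{\|x-a\|>R\}$, with $R$ large, are interlaced, and the inclusions within each family are homotopy equivalences. The Euler characteristics of the ends are thus the same for both centers. Theorem 3.1 gives a branch $\Gamma\subset\Lambda^a(\mathrm P)$ that avoids $\Sigma\cup\{a\}$, and so has finite length in every ball.

Fix $p\in\Gamma$. For large $j$, the component of $p$ in $\Gamma\cap jB_n$ reaches the sphere of radius $j$. A compact connected set of finite length is arcwise connected [10, Lemma 3.12]. So there are injective unit-speed arcs $\gamma_j$ in $\Gamma$ from $p$ to these spheres. A subsequence converges locally uniformly to a $1$-Lipschitz path $\gamma:[0,\infty)\to\Gamma$.

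By Fatou's lemma, the time that $\gamma$ spends in an open ball is at most the length of $\Gamma$ in that ball. A Lipschitz path that spends finite time in every ball tends to infinity. ∎

## 6 Conclusions

For robust inequality constraints that are transversal at infinity, the Euler characteristics of the ends of the feasible set decide whether the extended tangency variety must have a branch. On ends of characteristic zero, the variety can be totally disconnected even though it meets every large sphere. An analysis along branches, as in polynomial optimization, therefore needs an additional hypothesis in the robust setting, even for quadratic objectives.

We have not treated constraint systems that violate (C), or general geometric constraint sets. We also do not know whether a totally disconnected variety can occur for a $C^2$ objective, or for the objective (4.2), when $n\ge3$.

## References

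1. Amster, P., Benevieri, P., Haddad, J.: A global bifurcation theorem for critical values of $C^1$ maps in Banach spaces. arXiv:1708.01340
2. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin (1998)
3. Böhme, R.: Die Lösung der Verzweigungsgleichungen für nichtlineare Eigenwertprobleme. Math. Z. 127, 105–126 (1972)
4. Chow, S.-N., Mallet-Paret, J., Yorke, J.A.: Finding zeroes of maps: homotopy methods that are constructive with probability one. Math. Comp. 32, 887–899 (1978)
5. Chuong, T.D.: Optimality and duality for robust multiobjective optimization problems. Nonlinear Anal. 134, 127–143 (2016)
6. Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)
7. Cornet, B.: Euler characteristic and fixed-point theorems. Positivity 6, 243–260 (2002)
8. Durfee, A.H.: The index of grad $f(x,y)$. Topology 37, 1339–1361 (1998)
9. Eliashberg, Y., Mishachev, N.M.: Wrinkling of smooth mappings and its applications. I. Invent. Math. 130, 345–369 (1997)
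10. Falconer, K.J.: The Geometry of Fractal Sets. Cambridge University Press, Cambridge (1985)
11. Federer, H.: Geometric Measure Theory. Springer, New York (1969)
12. Gromov, M.: Partial Differential Relations. Springer, Berlin (1986)
13. Hirsch, M.W.: Differential Topology. Springer, New York (1976)
14. Hung, N.C., Chuong, T.D., Anh, N.L.H.: Solution existence for a class of nonsmooth robust optimization problems. J. Glob. Optim., published online 18 November 2024
15. Kim, D.S., Mordukhovich, B.S., Pham, T.-S., Tuyen, N.V.: Existence of efficient and properly efficient solutions to problems of constrained vector optimization. Math. Program. 190, 259–283 (2021)
16. Krasnosel'skii, M.A.: Topological Methods in the Theory of Nonlinear Integral Equations. Pergamon Press, Oxford (1964)
17. Leray, J., Schauder, J.: Topologie et équations fonctionnelles. Ann. Sci. École Norm. Sup. 51, 45–78 (1934)
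18. Minty, G.J.: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. 29, 341–346 (1962)
19. Pham, T.-S.: Tangencies and polynomial optimization. Math. Program. 199, 1239–1272 (2023)
20. Toland, J.F.: Path-connectedness in global bifurcation theory. arXiv:2104.04012
21. Whyburn, G.T.: Topological Analysis. Princeton University Press, Princeton (1958)
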